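# The Exact Momentum Threshold for Cyclic and Almost-Cyclic Learning in Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how much momentum backpropagation can carry when each training sample is used once per cycle, in a fixed or a random order. Wang, Yang, and Wu proved convergence when the momentum is restarted in every cycle and its coefficients $\mu_m$ are square summable. Later work allows a constant coefficient without restart. Here the coefficients may tend to one. Consider monotone, slowly varying parameters for which the learning rates satisfy $\sum\eta_m=\infty$, $\sum\eta_m^2<\infty$, and $\eta_m/(1-\mu_m)\to0$. We prove that the gradient of the error tends to zero along bounded training runs, for all activation functions with locally Lipschitz derivatives, if and only if $\liminf(1-\mu_m)/\sqrt{\eta_m}>0$. For cyclic learning, square summability can be weakened to $\sum\eta_m^3(1-\mu_m)<\infty$, which admits $\eta_m\propto m^{-a}$ with $a$ arbitrarily close to $2/7$. Convergence of the weights is proved when the stationary set is totally disconnected. For analytic activations and a range of power-law parameters, no condition on that set is needed.

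**Index Terms—** Almost-cyclic learning, backpropagation, cyclic learning, heavy-ball method, momentum threshold, random reshuffling.

## I. Introduction

Feedforward neural networks are usually trained incrementally, by passing through the training set in cycles and updating the weights after each sample. In *cyclic* learning all cycles use the same order. In *almost-cyclic* learning, also called random reshuffling, a new order is drawn for each cycle. The update commonly includes a momentum term [2]. We write $\eta_m$ and $\mu_m$ for the learning rate and the momentum coefficient of cycle $m$. As in [1], *weak convergence* means that the gradient of the error tends to zero, and *strong convergence* means that the weights tend to a stationary point.

An early convergence theorem for incremental backpropagation is due to Mangasarian and Solodov [3], who assumed $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$. Without momentum, the second condition can be weakened to $\sum\eta_m^3<\infty$ [4]. Under a Łojasiewicz inequality, strong convergence holds for $\eta_m\propto m^{-a}$ with $1/2<a\le1$; see [5], and [6] for related results. Summability can be avoided in weak convergence theorems if the critical values of the error have empty interior [7]. This property does not follow from Lipschitz continuity of the gradient.

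For learning with momentum, Tseng [8] treated a restricted range of constant coefficients with an adaptive learning rate. Wang, Yang, and Wu [1] proved weak and strong convergence for both orders of presentation. They assumed bounded weights, $\sum\mu_m^2<\infty$, and a restart of the momentum in every cycle. The strongest result known to us without restart is that of Qiu, Ma, and Milzarek [9]. It gives weak convergence for any constant $\mu<1$, any orders, and nonincreasing rates with $\sum\eta_m=\infty$ and $\sum\eta_m^3<\infty$. It assumes globally Lipschitz gradients in place of bounded weights. The same paper proves convergence of the iterates for definable objectives.

Coefficients tending to one have been studied for unbiased stochastic gradients [10], [11], which cyclic and almost-cyclic orders do not provide. Shaw and Whalley [12] showed that momentum with $1-\mu$ of order $\sqrt\eta$ reduces the bias of reshuffling, for constant parameters and strongly convex objectives. Cabot, Engler, and Gadat [13] studied the differential equation with vanishing friction, which corresponds to still larger momentum.

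This paper locates the point at which the convergence guarantee for cyclic and almost-cyclic learning ends. Its contributions are as follows.

1) *The restart is removed, and $\sum\mu_m^2<\infty$ is replaced by $\mu_m\le1-c\sqrt{\eta_m}$ with an arbitrary $c>0$.*

This holds for both orders, for the regular schedules defined in Section III, under the remaining assumptions of [1].

2) *This bound is necessary.*

For every regular schedule that violates it, we construct a network and a bounded training run along which the gradient does not tend to zero.

3) *Large momentum enlarges the set of learning rates for which cyclic learning is guaranteed to converge.*

The condition $\sum\eta_m^3<\infty$ of [4] and [9] becomes $\sum\eta_m^3(1-\mu_m)<\infty$. For $\eta_m\propto m^{-a}$, the range $1/3<a\le1$ grows to $2/7<a<2$.

4) *Strong convergence for analytic activations is extended to momentum coefficients that tend to one.*

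5) *For restarted momentum, or momentum bounded away from one, we give conditions that require no monotonicity.*

This last result contains the main theorem of [1].

Several of our tools are known. These include the mechanical energy of the heavy ball [13], the extrapolated iterate (see [9]), and the use of the Łojasiewicz inequality with error tails [5]. Modified loss functions for a fixed momentum coefficient are derived by series expansion in [14] and [15]. Ours is defined by a maximization and needs only Lipschitz gradients. It is inspired by Kapitza's effective potential [16] and by the saddle-point reduction for periodic orbits [17].

Section II describes the algorithms and Section III states the theorems. Section IV contains the proofs, and Section V discusses what remains open.

## II. Cyclic and Almost-Cyclic Learning with Momentum

Take a network with $p$ inputs, $n$ hidden units, and one output. Its weights $w=(u,V)$ consist of a vector $u\in\mathbb R^n$ and a matrix $V\in\mathbb R^{n\times p}$. Let $g$ and $f$ be the hidden and output activation functions, and let $G$ apply $g$ to each coordinate. For training samples $(x^j,O^j)$, $0\le j<J$, put

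$$E_j(w)=\tfrac12\big(O^j-f(u\cdot G(Vx^j))\big)^2,\qquad E=\sum_{j=0}^{J-1}E_j.\tag{1}$$

Cycle $m$ uses a permutation $\pi_m$ of $\{0,\dots,J-1\}$, a learning rate $\eta_m>0$, and a momentum coefficient $\mu_m\ge0$. Training starts from any $w^0$, with $w^{-1}=w^0$. Step $k=mJ+j$ is

$$w^{k+1}=w^k-\eta_m\nabla E_{\pi_m(j)}(w^k)+\beta_k(w^k-w^{k-1}).\tag{2}$$

In learning *without restart*, $\beta_k=\mu_m$ throughout the cycle. In learning *with restart*, which is the scheme of [1], $\beta_{mJ}$ is replaced by zero.

We distinguish three ways of ordering the samples.

- *Cyclic learning:* all $\pi_m$ are equal.
- *Almost-cyclic learning:* the $\pi_m$ are independent and uniformly distributed.
- *Arbitrary orders:* nothing is assumed about the $\pi_m$.

*Remark:* Our convergence proofs use only the smoothness of the functions $E_j$. They therefore apply to deeper networks and to other smooth finite sums.

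## III. Main Results

When $\mu_m<1$, define the damping, the effective learning rate, and the relative change of the parameters by

$$\delta_m=1-\mu_m,\qquad h_m=\frac{\eta_m}{\delta_m},\qquad \rho_m=\Big(\frac{\eta_m}{\eta_{m+1}}-1\Big)+\Big(\frac{\delta_m}{\delta_{m+1}}-1\Big).$$

*Regular schedule:* We call $(\eta_m,\mu_m)$ regular if $\eta_m$ and $\delta_m$ are positive and nonincreasing, $h_m\to0$, and $\rho_m/\delta_m\to0$.

For example, the power laws

$$\eta_m=\eta_0(m+1)^{-a},\qquad \mu_m=1-\delta_0(m+1)^{-b},\qquad 0<\delta_0\le1,\tag{3}$$

are regular when $0\le b<\min\{a,1\}$. We use the following assumptions.

- (A1) $f'$ and $g'$ are locally Lipschitz continuous.
- (A2) $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$.
- (A3) $\liminf_{m\to\infty}(1-\mu_m)/\sqrt{\eta_m}>0$.
- (A4) The sequence $\{w^k\}$ lies in a compact set $\Omega$.
- (A5) The set $\Omega_0=\{w\in\Omega:\nabla E(w)=0\}$ is totally disconnected.

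For almost-cyclic learning, all convergence statements hold almost surely on the event where the stated assumptions on the run are satisfied.

**Theorem 3.1:** Consider cyclic or almost-cyclic learning without restart, with a regular schedule.

(a) If (A1)–(A4) hold, then

$$\lim_{k\to\infty}\|\nabla E(w^k)\|=0.\tag{4}$$

If (A5) holds as well, then

$$\lim_{k\to\infty}w^k=w^*\quad\text{for some }w^*\in\Omega_0.\tag{5}$$

(b) If (A3) fails, then for every $J\ge1$ there are a network, $J$ samples, and an initial weight such that, whatever the orders, (A1), (A4), and (A5) hold but (4) and (5) fail.

The next theorem weakens (A2).

**Theorem 3.2:** Consider learning without restart, with a regular schedule. Assume (A1), (A3), (A4), $\sum h_m=\infty$, and

$$\begin{cases}\sum\eta_m^3\delta_m<\infty&\text{for cyclic learning},\\ \sum\eta_m^3\delta_m^{-2}<\infty&\text{for almost-cyclic learning},\\ \sum\eta_m^3\delta_m^{-3}<\infty&\text{for arbitrary orders}.\end{cases}\tag{6}$$

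Then (4) holds. Under (A5), so does (5).

Networks with redundant units have continua of stationary points, so it is useful to dispense with (A5).

**Theorem 3.3:** Let $f$ and $g$ be real analytic. Consider learning without restart with the schedule (3), where $0\le2b\le a\le1+b$ and $b<1$. Put $\kappa=1$ for cyclic learning, $\kappa=3/2$ for almost-cyclic learning, and $\kappa=2$ for arbitrary orders. If $2a-\kappa b>1$, then (A4) implies (5).

The last theorem concerns schedules that need not be regular. Put

$$S_k=1+\beta_{k+1}+\beta_{k+1}\beta_{k+2}+\cdots,\qquad \omega_m=\max_{0\le i,j<J}|S_{mJ+i}-S_{mJ+j}|.$$

Thus $\omega_m$ measures how unequally the momentum weights the samples of cycle $m$.

**Theorem 3.4:** Suppose that $\sup\mu_m<\infty$ with restart, or that $\sup\mu_m<1$ without restart. Assume (A1), (A4), $\sum\eta_m=\infty$, and $\sum\eta_m^3<\infty$. Then (4), and under (A5) also (5), holds in each of these cases:

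(i) the orders are arbitrary and $\sum\eta_m\omega_m^2<\infty$;

(ii) the learning is almost-cyclic and $\sum\eta_m^2\omega_m^2<\infty$.

We comment briefly on these statements. For the power laws (3) with $1/2<a\le1$ and $0\le b<a$, Theorem 3.1 guarantees convergence exactly when $b\le a/2$. For cyclic learning, (6) reads $3a+b>1$. The choice $b=a/2$ therefore covers every $a\in(2/7,2)$.

With restart, $\omega_m=O(\mu_m)$. Also, a set whose coordinate projections have no interior points is totally disconnected. Hence Theorem 3.4(i) contains [1, Theorem 3.1]. For a constant coefficient without restart, $\omega_m=0$, so along bounded runs the monotonicity assumed in [9] is not needed for weak convergence. Under (A2), the summability condition in (ii) holds automatically.

## IV. Proofs

We begin with a reduction that is used in all the convergence proofs. Fix an integer $R$ and multiply each $E_j$ by a smooth, compactly supported function that equals one on the ball of radius $R+1$. This does not change a run that stays in the ball of radius $R$. Since there are countably many $R$, we may assume that the $E_j$ and their gradients are bounded and that the gradients are globally Lipschitz.

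The letters $C$ and $c$ denote positive constants that do not depend on the step and may change from line to line. We put $d^k=w^k-w^{k-1}$.

In Sections IV-A to IV-D the schedule is regular and there is no restart. There we index the parameters by steps: $\eta_k,\mu_k,\delta_k,h_k$ are the values used at step $k$, and $\rho_k$ is the relative change from step $k$ to step $k+1$. Repeating each term $J$ times preserves all the hypotheses. Parameters a bounded number of steps apart have ratios tending to one. In particular,

$$\bar\rho_k:=\rho_{k-1}+\rho_k+\dots+\rho_{k+J-1}=o(\delta_k).$$

### A. Convergence Analysis for Cyclic Learning

The first lemma is a form of [1, Lemma 4.2].

**Lemma 4.1:** Let $t_k>0$ and $\alpha_k\ge0$ satisfy $\sum t_k=\infty$, $\sum t_k\alpha_k^2<\infty$, and $|\alpha_{k+1}-\alpha_k|\le Ct_k$. Then $\alpha_k\to0$.

*Proof:* Suppose $\alpha_k\ge2\epsilon>0$. Let $l$ be the first index with $t_k+\dots+t_l\ge\epsilon/C$. Then $\alpha_i\ge\epsilon$ for $k\le i\le l$, so $\sum_{i\ge k}t_i\alpha_i^2\ge\epsilon^3/C$. This is impossible for large $k$. ∎

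**Lemma 4.2:** A regular schedule has the following properties.

(i) Let $B_k=h_k$ or $B_k=\eta_k^2/\delta_k$. If $\alpha_k\ge0$ and $\alpha_{k+1}\le(1-\delta_k)\alpha_k+C\delta_kB_k$, then $\alpha_k=O(B_k)$.

(ii) $\sum h_k\bar\rho_k^2<\infty$.

(iii) For any orders, $\|d^k\|\le Ch_k$ and $\|d^{k+1}-d^k\|\le C\eta_k$.

*Proof:* For large $k$ we have $B_{k+1}\ge(1+\rho_k)^{-2}B_k\ge(1-\delta_k/2)B_k$. Hence a bound $\alpha_k\le C'B_k$ with $C'\ge2C$ passes from $k$ to $k+1$. This proves (i).

Next, $h_k\bar\rho_k^2\le C\eta_k\bar\rho_k$, and

$$\eta_k\rho_k=\frac{\eta_k}{\eta_{k+1}}(\eta_k-\eta_{k+1})+\frac{\eta_k}{\delta_{k+1}}(\delta_k-\delta_{k+1}).$$

Both fractions are bounded, so (ii) follows by telescoping.

Finally, (2) gives $\|d^{k+1}\|\le(1-\delta_k)\|d^k\|+C\eta_k$ and $\|d^{k+1}-d^k\|\le\delta_k\|d^k\|+C\eta_k$. Thus (iii) follows from (i). ∎

We shall reduce every order of presentation to a perturbed batch iteration, which the next lemma controls.

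**Lemma 4.3:** Let the functions $F_k$ have $L$-Lipschitz gradients and a common lower bound, and let $F_{k+1}\le F_k$. Suppose that $s^k=y^k-y^{k-1}$ satisfies

$$s^{k+1}=\mu_ks^k-\eta_k\big(\nabla F_k(y^k)+e^k\big).\tag{7}$$

Put

$$H_k=F_k(y^k)+\frac{\|s^k\|^2}{2\eta_k},\qquad q_k=\frac{\|s^k\|}{h_k},\qquad D_k=\|\nabla F_k(y^k)\|+q_k.$$

(i) From an index that depends only on $L$ and the schedule,

$$H_{k+1}\le H_k-\tfrac12h_kq_k^2+h_k\|e^k\|^2.\tag{8}$$

(ii) Assume also (A3) and, for some $\varepsilon_k\ge0$,

$$\|e^k\|\le C\big(\|s^k\|+\|s^{k+1}\|+\varepsilon_k\big).\tag{9}$$

Then there is a sequence $W_k$, bounded below, such that for large $k$

$$W_{k+1}\le W_k-ch_kD_k^2+Ch_k\varepsilon_k^2,\qquad |W_k-F_k(y^k)|\le CD_k^2.\tag{10}$$

*Proof:* Take the inner product of (7) with $s^{k+1}/\eta_k$. Young's inequality gives

$$\nabla F_k(y^k)\cdot s^{k+1}\le\frac{1-\delta_k}{2\eta_k}\|s^k\|^2-\frac{1+\delta_k}{2\eta_k}\|s^{k+1}\|^2+\frac{\|s^{k+1}\|^2}{4h_k}+h_k\|e^k\|^2.$$

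Combine this with

$$F_{k+1}(y^{k+1})\le F_k(y^k)+\nabla F_k(y^k)\cdot s^{k+1}+\tfrac L2\|s^{k+1}\|^2$$

and $1/\eta_{k+1}\le(1+\rho_k)/\eta_k$. We obtain (8) with the additional term

$$\frac{1}{4h_k}\Big(2Lh_k+\frac{2\rho_k}{\delta_k}-1\Big)\|s^{k+1}\|^2$$

on the right. This term is nonpositive for large $k$, which proves (i).

For (ii), put $z^k=y^{k-1}+s^k/\delta_{k-1}$. By (A3),

$$\|z^k-y^k\|\le\frac{\eta_k}{\delta_k^2}q_k\le Cq_k,\qquad \frac{\|s^k\|^2}{\eta_k}=\frac{\eta_k}{\delta_k^2}q_k^2\le Cq_k^2.\tag{11}$$

Equation (7) yields

$$z^{k+1}-z^k=-h_k\big(\nabla F_k(y^k)+e^k\big)+\big(\delta_k^{-1}-\delta_{k-1}^{-1}\big)s^k.$$

The last coefficient lies between $0$ and $\rho_{k-1}/\delta_{k-1}$. Hence

$$z^{k+1}=z^k-h_k\big(\nabla F_k(z^k)+\tilde e^k\big),\qquad \|\tilde e^k\|\le C(q_k+\|e^k\|).$$

Once $Lh_k\le1$, the Lipschitz bound and (11) give

$$\begin{aligned}F_{k+1}(z^{k+1})&\le F_k(z^k)-\tfrac12h_k\|\nabla F_k(z^k)\|^2+\tfrac12h_k\|\tilde e^k\|^2\\&\le F_k(z^k)-\tfrac14h_k\|\nabla F_k(y^k)\|^2+Ch_k(q_k^2+\|e^k\|^2).\end{aligned}\tag{12}$$

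Set $W_k=(1-\lambda)H_k+\lambda F_k(z^k)$ with a small fixed $\lambda>0$. By (8) and (12),

$$W_{k+1}\le W_k-ch_kD_k^2+Ch_k\|e^k\|^2.$$

Inserting $\|s^{k+1}\|\le h_kD_k+\eta_k\|e^k\|$ in (9) shows that $\|e^k\|\le C(h_kD_k+\varepsilon_k)$ for large $k$. Since $h_k\to0$, the first inequality in (10) follows. The second follows from (11). ∎

In cyclic learning the weights oscillate within each cycle, and this shifts the mean gradient by $O(\eta_k)$. We now show that, apart from a smaller remainder, the shifted gradient is the gradient of a modified error function.

Label the samples so that $\pi_m$ is the identity, and read their indices modulo $J$. Let $X$ be the space of $J$-periodic sequences $\xi=(\xi_j)$ of weight vectors whose sum over a period is zero. Define

$$M_\eta(y)=\max_{\xi\in X}\ \sum_{j=0}^{J-1}\Big(E_j(y+\xi_j)-\frac{\|\xi_{j+1}-\xi_j\|^2}{2\eta}\Big).\tag{13}$$

**Lemma 4.4:** For small $\eta>0$, the maximum in (13) is attained at a unique point $\xi^*(y)$, and every $\xi\in X$ satisfies

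$$\|\xi-\xi^*(y)\|\le C\max_j\big\|2\xi_j-\xi_{j+1}-\xi_{j-1}-\eta\nabla E_j(y+\xi_j)\big\|.\tag{14}$$

The function $M_\eta$ is at least $E$ and is nondecreasing in $\eta$. Its gradient is

$$\nabla M_\eta(y)=\sum_j\nabla E_j\big(y+\xi_j^*(y)\big).\tag{15}$$

This gradient is Lipschitz, and $\|\nabla M_\eta-\nabla E\|\le C\eta$. All constants are independent of $\eta$ and $y$.

*Proof:* The case $J=1$ is trivial. Otherwise the quadratic form $\sum\|\xi_{j+1}-\xi_j\|^2$ is positive definite on $X$. Multiply the expression maximized in (13) by $-\eta$. For small $\eta$ the result is strongly convex on $X$, with a modulus independent of $\eta$ and $y$. Its gradient is the orthogonal projection onto $X$ of the vector whose components appear on the right of (14). This proves existence, uniqueness, and (14).

Taking $\xi=0$ in (14) gives $\|\xi^*(y)\|\le C\eta$. Now apply strong convexity at $\xi=\xi^*(y')$, where the projected gradient for $y'$ vanishes. This gives $\|\xi^*(y)-\xi^*(y')\|\le C\eta\|y-y'\|$. Formula (15) is the envelope theorem, and the two bounds imply the stated properties of the gradient. The inequality $M_\eta\ge E$ and the monotonicity in $\eta$ follow directly from (13). ∎

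**Lemma 4.5:** In cyclic learning, the moving averages $y^k=J^{-1}\sum_{i=k}^{k+J-1}w^i$ satisfy (7) and (9) for large $k$, with

$$F_k=M_{\eta_k}/J,\qquad \varepsilon_k=\eta_k\delta_k+\bar\rho_k.$$

Moreover, $w^k-y^k\to0$.

*Proof:* In this proof $i$ ranges over $k,\dots,k+J-1$. We have

$$s^k=J^{-1}\sum_id^i=J^{-1}(w^{k+J-1}-w^{k-1}).$$

Lemma 4.2(iii) gives $w^k-y^k\to0$ and $\|d^i\|\le\|s^k\|+C\eta_k$.

Average (2) over $i$. Since $|\eta_i-\eta_k|\le\eta_k\bar\rho_k$ and $|\mu_i-\mu_k|\,\|d^i\|\le C\eta_k\bar\rho_k$, we get

$$s^{k+1}=\mu_ks^k-\frac{\eta_k}{J}\sum_i\nabla E_i(w^i)+O(\eta_k\bar\rho_k).\tag{16}$$

Define $\xi\in X$ by $\xi_i=w^i-y^k$, extended periodically. The update (2) can be written as

$$2w^i-w^{i+1}-w^{i-1}=\eta_i\nabla E_i(w^i)+\delta_id^i.$$

Periodic extension replaces $w^{k-1}$ by $w^{k-1}+Js^k$, and replaces $w^{k+J}$ by $w^{k+J}-Js^{k+1}$. Thus (14), with $\eta=\eta_k$, gives

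$$\|\xi-\xi^*(y^k)\|\le C\big(\|s^k\|+\|s^{k+1}\|+\eta_k\delta_k+\eta_k\bar\rho_k\big).$$

By (15), the same bound holds for $\|\sum_i\nabla E_i(w^i)-\nabla M_{\eta_k}(y^k)\|$. Substitution in (16) proves the lemma. ∎

*Proof of Theorem 3.2 for cyclic learning:* Since $\eta_k$ is nonincreasing, Lemma 4.4 shows that the functions $F_k=M_{\eta_k}/J$ meet the requirements of Lemma 4.3. We have $h_k(\eta_k\delta_k)^2=\eta_k^3\delta_k$. Hence (6) and Lemma 4.2(ii) give $\sum h_k\varepsilon_k^2<\infty$. Summing (10), we obtain

$$\sum h_kD_k^2<\infty.\tag{17}$$

Fix $\epsilon>0$ and put $\alpha_k=\max\{\|\nabla E(w^k)\|-\epsilon,0\}$. Since $\nabla E(w^k)-J\nabla F_k(y^k)\to0$, we have $\alpha_k\le JD_k$ for large $k$. Lemma 4.2(iii) gives $|\alpha_{k+1}-\alpha_k|\le Ch_k$. By Lemma 4.1, $\alpha_k\to0$. As $\epsilon$ is arbitrary, (4) follows.

A bounded sequence whose increments tend to zero has a connected set of accumulation points. By (4), this set lies in $\Omega_0$. Under (A5) it is a single point, which proves (5). ∎

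### B. Convergence Analysis for Almost-Cyclic Learning

When the order changes between cycles, the oscillation is no longer periodic. We subtract it by means of a linear filter. For $k=mJ+j$, define

$$\nu^k=\nabla E_{\pi_m(j)}(w^{mJ})-J^{-1}\nabla E(w^{mJ}),\qquad \sigma^k=\nu^{mJ}+\dots+\nu^k,$$

and

$$\zeta^0=0,\qquad \zeta^{k+1}=\mu_k\zeta^k-\eta_k\sigma^k.\tag{18}$$

**Lemma 4.6:** For arbitrary orders, $\|\zeta^k\|\le Ch_k$, and $y^k=w^k-\zeta^k$ satisfies (7) and (9) with

$$F_k=E/J,\qquad \varepsilon_k=\|\zeta^k\|+\eta_k+\bar\rho_k.$$

For almost-cyclic learning, we also have $\mathbb E\|\zeta^k\|^2\le C\eta_k^2/\delta_k$.

*Proof:* The vectors $\sigma^k$ are bounded. Lemma 4.2(i) therefore gives $\|\zeta^k\|\le Ch_k$, and then (18) gives $\|\zeta^{k+1}-\zeta^k\|\le C\eta_k$.

The sum $\sigma^k$ vanishes at the last step of every cycle, and the learning rate is constant within a cycle. Consequently $\eta_k\sigma^k-\eta_{k-1}\sigma^{k-1}=\eta_k\nu^k$ for all $k\ge1$. Subtract the difference of two consecutive instances of (18) from (2). The result is

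$$s^{k+1}=\mu_ks^k-\eta_k\big(\nabla E_{\pi_m(j)}(w^k)-\nu^k\big)-(\mu_k-\mu_{k-1})\zeta^{k-1}.$$

The last term is $O(\eta_k\bar\rho_k)$. Furthermore,

$$\nabla E_{\pi_m(j)}(w^k)-\nu^k=J^{-1}\nabla E(y^k)+O\big(\|w^k-w^{mJ}\|+\|\zeta^k\|\big).$$

By Lemma 4.2(iii),

$$\|w^k-w^{mJ}\|\le C(\|d^k\|+\eta_k)\le C(\|s^k\|+\eta_k).$$

This proves (7) and (9).

In almost-cyclic learning, each $\nu^{mJ+j}$ has conditional mean zero given $\pi_0,\dots,\pi_{m-1}$. With the parameters indexed by cycles, (18) gives

$$\zeta^{(m+1)J}=\mu_m^J\zeta^{mJ}+\eta_mN^m,$$

where $N^m$ is bounded and has conditional mean zero. Therefore

$$\mathbb E\|\zeta^{(m+1)J}\|^2\le(1-\delta_m)\,\mathbb E\|\zeta^{mJ}\|^2+C\eta_m^2.$$

Lemma 4.2(i), applied to the cycle-indexed schedule, gives the required bound at the start of each cycle. Within a cycle, use $\|\zeta^k\|\le\|\zeta^{mJ}\|+C\eta_m$. ∎

*Proof of Theorem 3.2 for the other orders:* For arbitrary orders, $h_k(\|\zeta^k\|+\eta_k)^2\le C\eta_k^3\delta_k^{-3}$. For almost-cyclic learning, the expectation of the same quantity is at most $C\eta_k^3\delta_k^{-2}$. By (6) and Lemma 4.2(ii), $\sum h_k\varepsilon_k^2$ is finite in the first case and almost surely finite in the second.

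Lemma 4.3, applied to each run, gives (17). Since $w^k-y^k\to0$, the rest of the cyclic proof applies unchanged. ∎

*Proof of Theorem 3.1(a):* We have $h_m\ge\eta_m$. By (A3), $\eta_m^3\delta_m\le\eta_m^3\delta_m^{-2}\le C\eta_m^2$. Thus (A2) implies the hypotheses of Theorem 3.2 for both orders. ∎

### C. Nonconvergence Beyond the Threshold

Suppose that (A3) fails. Choose steps $k_i\to\infty$ with $\delta_{k_i}/\tau_i\to0$, where $\tau_i=\sqrt{\eta_{k_i}}$. By monotonicity, $\mu_k\to1$. We study the scalar recursion

$$d_{k+1}=\mu_kd_k-\eta_k\phi(u_k),\qquad u_{k+1}=u_k+d_{k+1}.\tag{19}$$

Our aim is an orbit that waits near a stationary point, swings across a well, waits near a slightly lower stationary point, and repeats this forever.

**Lemma 4.7:** Let $\phi$ be Lipschitz. For each $i$, take a solution of (19), and suppose that the states $(u_{k_i},d_{k_i}/\tau_i)$ of these solutions converge. Let $U$ solve $U''=-\phi(U)$ with the limit as initial state. Then, for each $t\ge0$, the value of the $i$th solution at step $k_i+\lfloor t/\tau_i\rfloor$ tends to $U(t)$.

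In particular, if $\phi(u)=u$, then a solution of (19) that is not eventually zero takes both signs infinitely often.

*Proof:* Fix $T>0$. On the range $k_i\le k\le k_i+T/\tau_i$, we have $\delta_k=o(\tau_i)$ uniformly. The sum of the $\rho_k$ over this range therefore tends to zero, and $\eta_k=\tau_i^2(1+o(1))$ uniformly. With $v_k=d_k/\tau_i$, the recursion becomes

$$v_{k+1}=v_k-\tau_i\big(\phi(u_k)+o(1)(1+|u_k|+|v_k|)\big),\qquad u_{k+1}=u_k+\tau_iv_{k+1}.$$

This is a consistent Euler scheme for a globally Lipschitz system. It converges on $[0,T]$ by the discrete Gronwall inequality.

For the last assertion, note that the late steps of (19) are invertible, so the state at $k_i$ is nonzero. Rescale the solution so that $(u_{k_i},d_{k_i}/\tau_i)$ has norm one, and pass to a convergent subsequence. The limit is a nonzero solution of $U''=-U$, which takes both signs. ∎

Now put $p_l=1+1/l$ and $Z=\{0,1\}\cup\{p_l:l\ge1\}$. Define

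$$\phi(u)=\begin{cases}u,&u\le0,\\ \operatorname{dist}(u,Z),&u\ge0,\end{cases}\qquad P(u)=\int_0^u\phi(t)\,dt.\tag{20}$$

The function $\phi$ is $1$-Lipschitz, has zero set $Z$, and equals $|u-p_l|$ near $p_l$. The function $P$ is coercive, strictly decreasing on $(-\infty,0]$, and strictly increasing on $[0,\infty)$.

Choose $k_0\ge2$ so that, for $k\ge k_0$, inequality (8) holds with $L=1$ and $\eta_k<\mu_k^2$. From step $k_0$ on, the energy

$$H_k=P(u_k)+\frac{d_k^2}{2\eta_k}$$

is nonincreasing along every orbit of (19). Hence every orbit is bounded and $d_k\to0$. Each step from $k_0$ on is also a homeomorphism of the $(u,d)$ plane. We start the orbits at step $k_0$ in the open convex cone

$$Q=\{(u,d):u<0,\ 0<d<\eta_{k_0}|u|\}.$$

**Lemma 4.8:** For some starting state in $Q$, the sequence $\phi(u_k)$ does not tend to zero.

*Proof:* Suppose that $\phi(u_k)\to0$ for all starting states in $Q$. The accumulation points of an orbit then form an interval contained in $Z$. Thus $u_k$ converges to some $\ell\in Z$. Any limit $U$ obtained from this orbit by Lemma 4.7 is constant. Hence $d_{k_i}/\tau_i\to0$, and

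$$H_k\downarrow P(\ell).\tag{21}$$

*Step 1: If $\ell=p_l$ and $u_k\ge0$ for all $k\ge K$, then $d_k\ge0$ for all $k\ge K$.*

Since $\phi\ge0$ on $[0,\infty)$, one negative increment would force all later increments to be negative. Then $u_k-p_l$ would be positive and would eventually solve (19) with the force $\phi(u)=u$. This contradicts Lemma 4.7.

*Step 2: Consider a connected set of starting states whose orbits all satisfy $\ell<p_l$ and $u_K\ne p_l$. The number $N$ of sign changes of $(u_k-p_l)_{k\ge K}$, with zeros omitted, is finite and constant on this set.*

Fix one such orbit. By (21), $H_{K'}<P(p_l)$ for some $K'>K$. This inequality persists for nearby starting states, and it forces $u_k<p_l$ for all $k\ge K'$.

If $u_k=p_l$ with $K<k<K'$, then $d_{k+1}=\mu_kd_k$. Here $d_k\ne0$, since otherwise the orbit would stay at $p_l$. So $u_{k-1}$ and $u_{k+1}$ lie strictly on opposite sides of $p_l$. It follows that $N$ is locally constant, and hence constant.

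*Step 3: Some orbit has $\ell=p_1=2$.*

Otherwise Step 2 applies to all of $Q$, with $l=1$ and $K=k_0$. States near the origin have energy below $P(2)$, so they have $N=0$.

On the other hand, (19) is linear while $u_k\le0$. By Lemma 4.7, every orbit from $Q$ reaches a first positive value. Multiplying the starting state by a large constant makes this value exceed $2$. That orbit has $N>0$, a contradiction.

*Step 4: Suppose that an orbit has $\ell=p_l$. Every neighborhood $B\subset Q$ of its starting state contains a state whose orbit has $\ell=p_{l+1}$. Given $K_0$, the new orbit can be chosen to visit both $(1,\infty)$ and $(-\infty,0)$ after step $K_0$.*

Choose $r>0$ such that $\phi(u)=p_l-u$ on $[p_l-2r,p_l]$. By Step 1, there is $K>\max\{K_0,k_0\}$ with $d_k\ge0$ and $p_l-r\le u_k\le p_l$ for all $k\ge K$.

Let $(u_k(t),d_k(t))$ be the orbit whose state at step $K$ is $(u_K-t,d_K)$. For a small $t_0\in(0,r)$, the starting states of these orbits, $0\le t\le t_0$, form an arc in $B$.

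Fix $t\in(0,t_0]$ and put $\Delta_k=u_k-u_k(t)$. As long as the increments $d_k(t)$ remain nonnegative, induction gives

$$\Delta_{k+1}-\Delta_k=\mu_k(\Delta_k-\Delta_{k-1})+\eta_k\Delta_k,\qquad \Delta_{K-1}=\Delta_K=t,$$

together with $\Delta_k\ge t$ and $u_k(t)\in[p_l-2r,p_l-t]$. This interval contains no point of $Z$, so the orbit cannot remain in it. Hence there is a first $k\ge K$ with $d_{k+1}(t)<0$.

At that step, put $\gamma=p_l-u_k(t)>0$. Then $0\le\mu_kd_k(t)<\eta_k\gamma$, and therefore

$$H_k(t)\le P(p_l)-\frac{\gamma^2}{2}+\frac{\eta_k\gamma^2}{2\mu_k^2}<P(p_l).$$

Thus the limit $\ell(t)$ is at most $p_{l+1}$.

Suppose that $\ell(t)<p_{l+1}$ for every $t\in(0,t_0]$. By Step 2, the number $N(t)$ of crossings of $p_{l+1}$ from step $K$ on is constant.

Fix a level $H^*$ strictly between $P(p_{l+1})$ and $P(p_l)$. By (21), $H_{k_i}(0)>H^*>H_{k_i}(t_0)$ for large $i$. Choose $t_i\in(0,t_0)$ with $H_{k_i}(t_i)=H^*$. Along a subsequence, Lemma 4.7 gives a limit $U$ with

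$$P(U)+\tfrac12(U')^2=H^*.$$

This level curve is closed and contains no equilibrium. So $U$ is periodic, and it oscillates between a negative value and a value above $p_{l+1}$. Hence $N(t_i)$ is unbounded, a contradiction.

We conclude that $\ell(t)=p_{l+1}$ for some $t\in(0,t_0]$. This orbit has $u_K(t)>1$ and a later negative increment. By Step 1, it takes a negative value after step $K$.

*Step 5: Passage to the limit.*

Steps 3 and 4 produce nested closed discs $B_1\supset B_2\supset\cdots$ of positive radius in $Q$, such that the orbit from the center of $B_l$ converges to $p_l$. By continuity, we can take $B_{l+1}$ so small that all its orbits visit both $(1,\infty)$ and $(-\infty,0)$ after step $l$. A point common to all the discs has an orbit that does not converge. This contradicts our initial supposition. ∎

*Proof of Theorem 3.1(b):* Take the orbit given by Lemma 4.8. We first extend it backward so that it starts from rest at step $0$.

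Put $u_{k_0-1}=u_{k_0}-d_{k_0}$. The definition of $Q$ gives

$$P(u_{k_0-1})-P(u_{k_0})\ge|u_{k_0}|\,d_{k_0}>\frac{d_{k_0}^2}{2\eta_{k_0}}.$$

Thus $H_{k_0}<P(u_{k_0-1})$. Consequently there is $u_*\in(u_{k_0-1},0)$ with $u_k\ge u_*$ for all $k\ge k_0$.

Choose points $u_{-1}=u_0<u_1<\dots<u_{k_0-1}$, and redefine

$$\phi(u_k)=\frac{\mu_k(u_k-u_{k-1})-(u_{k+1}-u_k)}{\eta_k},\qquad 0\le k<k_0.$$

Keep $\phi$ unchanged on $[u_*,\infty)$, interpolate linearly between the nodes in $[u_0,u_*]$, and continue with slope one to the left of $u_0$. The new $\phi$ is Lipschitz, and its primitive $P$ is bounded below. The extended orbit solves (19) for all $k\ge0$, with $d_0=0$.

Now take $n=p=1$, let all $J$ samples be $(0,0)$, and set

$$g=1+\tanh,\qquad f=\sqrt{2(P-\inf P+1)}.$$

Since $f'=\phi/f$, assumption (A1) holds. Each $E_j$ equals $P(u)$ plus a constant. For any orders, the run of (2) from $(u_0,0)$ is therefore $w^k=(u_k,0)$.

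Let $\Omega$ be the closure of this bounded sequence. Then $\Omega_0$ is countable, so (A4) and (A5) hold. However, $\|\nabla E(w^k)\|=J|\phi(u_k)|$ does not tend to zero. Hence (4) and (5) fail. ∎

### D. Strong Convergence for Analytic Activation Functions

We use the Łojasiewicz inequality [18]. If $F$ is real analytic near $\bar y$, there are $\theta\in[1/2,1)$ and $C>0$ such that

$$|F(y)-F(\bar y)|^\theta\le C\|\nabla F(y)\|\quad\text{for all }y\text{ near }\bar y.\tag{22}$$

The exponent can be replaced by any larger number below one.

*Proof of Theorem 3.3:* The schedule is regular, (A3) holds, and $h_k$ is of order $k^{-\gamma}$ with $\gamma=a-b\in(0,1]$.

We apply Lemma 4.3 with the fixed function $F=E/J$. Lemma 4.6 already has this form. In Lemma 4.5 we may replace $M_{\eta_k}$ by $E$ at the cost of adding $\eta_k$ to $\varepsilon_k$. In all three cases,

$$\mathbb E\,\varepsilon_k^2\le Ck^{-2\chi},\qquad \chi=\min\{1,\ a-(\kappa-1)b\},$$

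where the expectation is needed only for almost-cyclic learning.

The hypothesis gives $\gamma+\chi>1$. Choose $t$ with $1-\gamma<t<\gamma+2\chi-1$. Then $\sum k^th_k\varepsilon_k^2$ is finite, almost surely in the random case. Hence

$$r_k:=\sum_{i\ge k}h_i\varepsilon_i^2=O(k^{-t}).$$

Fix a run that has this property and stays in the ball of radius $R$. As in Section IV-A, (17) and (4) hold. The sequences $w^k$ and $y^k$ have the same compact, connected set of accumulation points. These points are stationary, and $F$ is analytic near them. By (22), $F$ is locally constant on this set, so it takes a single value $F^*$ there. By compactness, we can choose $\theta\in[1/2,1)$ with $\gamma+\theta t>1$ and

$$|F(y^k)-F^*|^\theta\le CD_k\quad\text{for all large }k.$$

Put $Y_k=W_k-F^*+Cr_k$, with the constant from (10). Then $Y_k-Y_{k+1}\ge ch_kD_k^2$. By (17), $\liminf D_k=0$, so the second inequality in (10) shows that $Y_k\downarrow0$. The same inequality gives, for large $k$,

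$$Y_k^\theta\le C(D_k+r_k^\theta).$$

Here we use $D_k^{2\theta}\le D_k$ when $D_k\le1$, and $Y_k\le1$ when $D_k>1$.

If some $Y_k$ vanishes, then $D_i=0$ for all $i\ge k$. Otherwise, concavity gives

$$Y_k^{1-\theta}-Y_{k+1}^{1-\theta}\ge\frac{ch_kD_k^2}{D_k+r_k^\theta}\ge ch_k(D_k-r_k^\theta).$$

Since $\sum h_kr_k^\theta<\infty$, we obtain $\sum\|s^k\|\le\sum h_kD_k<\infty$ in either case. Thus $y^k$ converges, and so does $w^k$. The limit is stationary by (4). ∎

### E. Restarted Momentum and Irregular Schedules

*Proof of Theorem 3.4:* The parameters are again indexed by cycles. Under either hypothesis on the momentum, there is $\tau\in(0,1)$ such that

$$\beta_{i+1}\cdots\beta_k\le C\tau^{m-l}$$

whenever the steps $i\le k$ belong to cycles $l$ and $m$. Put $\tilde\eta_m=\sum_{l\le m}\tau^{m-l}\eta_l$. Then $1\le S_k\le C$, and $\|d^k\|\le C\tilde\eta_m$ in cycle $m$. Young's convolution inequality gives $\sum\tilde\eta_m^3<\infty$.

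Let $z^k=w^k+\beta_kS_kd^k$. Since $S_k=1+\beta_{k+1}S_{k+1}$, the update (2) becomes

$$z^{k+1}=z^k-\eta_mS_k\nabla E_{\pi_m(j)}(w^k).$$

Write $y^m=z^{mJ}$, so that $\|w^k-y^m\|\le C\tilde\eta_m$ in cycle $m$. Let $\bar S_m\ge1$ be the mean of $S_k$ over that cycle. Summing over the cycle gives

$$y^{m+1}=y^m-\eta_m\big(\bar S_m\nabla E(y^m)+N^m+O(\tilde\eta_m)\big),$$

where

$$N^m=\sum_{j=0}^{J-1}(S_{mJ+j}-\bar S_m)\nabla E_{\pi_m(j)}(y^m),\qquad \|N^m\|\le C\omega_m.$$

For large $m$, the Lipschitz bound on $\nabla E$ now yields

$$E(y^{m+1})\le E(y^m)-\tfrac12\eta_m\|\nabla E(y^m)\|^2-\eta_m\nabla E(y^m)\cdot N^m+C(\tilde\eta_m^3+\eta_m^2\omega_m^2).$$

In case (i), bound the term containing $N^m$ by $\frac14\eta_m\|\nabla E(y^m)\|^2+C\eta_m\omega_m^2$ and sum over $m$. In case (ii), $N^m$ has conditional mean zero, so take expectations and then sum. We obtain $\sum\eta_m\|\nabla E(y^m)\|^2<\infty$, almost surely in case (ii).

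Since $\|y^{m+1}-y^m\|\le C\eta_m$, Lemma 4.1 gives $\nabla E(y^m)\to0$. This proves (4). As $d^k\to0$, (5) follows from (A5) as in Section IV-A. ∎

## V. Conclusion

For regular schedules satisfying (A2), the condition $\liminf(1-\mu_m)/\sqrt{\eta_m}>0$ is necessary and sufficient for the convergence guarantee of [1] to hold without restart, in both cyclic and almost-cyclic learning. In the cyclic case, momentum near this threshold also permits learning rates whose cubes are not summable.

Some questions remain open. As in [1], boundedness of the weights is assumed. The output activation in our counterexample is not analytic, so analytic networks may tolerate more momentum. We also do not claim that the summability conditions (6) or the exponent ranges in Theorem 3.3 are optimal.
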